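# Superefficient estimation of future conditional hazards from a diffusion marker measured with error

Claude

*Autonomous unpublished manuscript*

## Summary

We study dynamic prediction when the hazard is an unknown function of a latent one-dimensional diffusion, seen only at equally spaced visits, with Gaussian errors and with visits missed completely at random. The diffusion is time-homogeneous, nondegenerate and reflected on a bounded interval. Its coefficients and the hazard are bounded but need not be smooth. Censoring times are independent and recorded. We prove that the future hazard and survival function, given the entire observed history of a new individual, can be estimated from $n$ individuals at the rate $n^{-1/2}$ once the visit frequency exceeds a fixed, large power of $\log n$. The bound is uniform over horizons in a compact interval away from zero. For the survival function, the Gaussian limit is that of a landmark estimator with exact and continuous marker observation, and a multiplier bootstrap gives simultaneous bands. With fewer visits, at most a power of $\log n$ is lost. By contrast, with polylogarithmically many visits, the hazard given the true marker value has no better than logarithmic minimax rates. The estimators are theoretical constructions.

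*Some key words*: Confidence band; Dynamic prediction; Filter stability; Joint model; Measurement error; Survival analysis.

## 1. Introduction

A marker is of high quality when the hazard depends on the past only through its current value. Nielsen (1999, 2000) noticed that a rough one-dimensional marker of this kind permits nonparametric estimation at the parametric rate, a property he called superefficiency. As in Castellana & Leadbetter (1986), every path that crosses a level carries information about that level. Bagkavos et al. (2025) obtained weak convergence and simultaneous bands for $h_x(t)$, the hazard $t$ time units after the marker was at $x$. Their theory needs the marker to be recorded exactly and at all times, and they leave noisy and intermittent measurements as an open problem.

Clinical markers are recorded at visits and with error. Joint models accommodate this by specifying the latent marker and its effect parametrically (Henderson et al., 2000; Rizopoulos, 2012). The question is whether parametric accuracy is available from such data without a parametric model.

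There are two reasons for doubt. First, removing Gaussian errors leads to logarithmic rates (Carroll & Hall, 1988), and Theorem 3 confirms this for $h_x$. Secondly, the forecast needed in practice conditions on the measurements. These are not Markov, so the forecast is a regression function of a growing number of arguments. A local average cannot stand in for them, because it locates the marker only to within about $m^{-1/4}$ when there are $m$ visits per unit time.

We show that superefficiency survives for this forecast. If the marker is a nondegenerate reflected diffusion, the errors are Gaussian and censoring is administrative, then $m\ge(\log n)^{130}$ equally spaced visits per unit time suffice for the exact rate $n^{-1/2}$. In particular, $m=n^a$ suffices for every $a>0$. The diffusion assumption is structurally stronger than the assumptions of Bagkavos et al. (2025), but their smoothness conditions are not needed.

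The proof has three parts. Up to logarithms, the model has entropy $m^{1/2}$. Again up to logarithms, the forecast forgets all but the last $m^{1/2}$ measurements, so each individual supplies about $m^{1/2}$ useful windows. These two powers cancel. Finally, the remaining logarithms are removed by learning the effect of the fine detail of the history from a short-term response with small variance, and the effect of the current level from a superefficient histogram.

Among related results, Sandqvist (2026) proves consistency, without rates, for nonparametric landmarking. Han et al. (2024) find optimal prediction risks for hidden Markov models with finitely many states. Mou (2025) analyses value function estimation for diffusions observed without error. Kontoyiannis & Meyn (2009) approximate diffusions by hidden Markov models. None of these gives the parametric rate for a latent nonparametric marker.

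Several tools are borrowed. The entropy bound uses the Taylor expansion familiar from Gaussian mixtures (Ghosal & van der Vaart, 2001). Forgetting was studied by Atar & Zeitouni (1997), for small noise by Atar (1998), and through posterior coupling by Douc et al. (2009). We need an explicit rate for measurable coefficients, and obtain it by combining the path switching of Karlin & McGregor (1959) with a strong-converse argument from rate distortion theory. One term of our criterion is the modified Bellman residual of Antos et al. (2008). The lower bound follows the counting idea of Mandache (2001).

## 2. Model formulation

Fix $\Lambda\ge2$, a range $0<s_0<s_1$ of landmark times and a range $0<\delta<\tau$ of horizons. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on these numbers and may change from line to line. Visits are scheduled at $t_j=j/m$, $j\ge1$. We observe $n$ independent individuals satisfying the following assumptions.

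**[B1]** (Marker) The process $X$ is the diffusion on $[0,1]$ with reflecting ends and generator $\rho^{-1}(\kappa\varphi')'$. The functions $\rho$, $\kappa$ and the density $\mu$ of $X(0)$ are Borel with values in $[\Lambda^{-1},\Lambda]$.

**[B2]** (High quality) Given $X$, the survival time $T$ has hazard $\alpha\{X(t)\}$, where $\alpha$ is Borel with values in $[\Lambda^{-1},\Lambda]$.

**[B3]** (Measurements) Each visit is attended with probability $p\in[\Lambda^{-1},1]$. If it is attended, $Y_j=X(t_j)+\sigma\xi_j$, where $\xi_j$ is standard normal and $\sigma\in[\Lambda^{-1},\Lambda]$. Otherwise $Y_j=*$. All attendance indicators and errors are independent of each other and of $(X,T)$.

**[B4]** (Censoring) The follow-up time $U\le s_1+\tau$ is independent of everything else, is always recorded, and satisfies $\mathrm{pr}(U=s_1+\tau)\ge\Lambda^{-1}$. The data are $U$, $\min(T,U)$ and the $Y_j$ with $t_j<\min(T,U)$.

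For suitable $\Lambda$, [B1] covers every reflected diffusion with bounded measurable drift and with measurable volatility bounded above and away from zero. The whole of $\theta=(\rho,\kappa,\mu,\alpha,p,\sigma)$ is unknown, and $\Theta$ denotes its range.

Let $S_x(t)=\mathrm{pr}\{T>t\mid X(0)=x\}$ and $h_x=-(\log S_x)'$. For a new individual, independent of the sample and alive at $t_j$, the targets are
$$
S^{(j)}(t)=\mathrm{pr}(T>t_j+t\mid T>t_j,Y_1,\dots,Y_j),\qquad h^{(j)}=-(\log S^{(j)})'.
$$

To define the estimators, put $L=\log(nm)$, $\varepsilon=(nm)^{-4}$ and
$$
k=\lceil m^{1/2}L^2\rceil,\quad l=\lceil m^{3/5}\rceil,\quad w=l/m,\quad \eta=w^{1/2}L,\quad b=1/\lceil m^{1/4}L^{-2}\rceil .
$$
The window at landmark $j$ is $H_j=(Y_{j-k+1},\dots,Y_j)$. Let $\bar Y_j$ be the mean of the observed values among its last $\lceil m^{1/2}\rceil$ entries, projected on $[0,1]$, or $0$ if there are none. The segment $W_j$ consists of $H_j$ and the uncensored record on $(t_j,t_j+\tau]$. It determines $R_j(t)=1(T>t_j+t)$ for $0\le t\le\tau$. For a generic segment we write $H,\bar Y,R$, and $H^+$ for the window $l$ visits later.

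With $J=\{j:s_0\le t_j\le s_1\}$ and $Z_j=1(T>t_j,\,U\ge t_j+\tau)$, define
$$
P_n\varphi=\frac1{nm}\sum_{i=1}^n\sum_{j\in J}Z_{ij}\varphi(W_{ij}),\qquad P\varphi=E(P_n\varphi).
$$
For a function $g(W,t)$, let $|g|_\tau^2=\int_0^\tau g^2\,dt$, $\|g\|_n^2=P_n|g|_\tau^2$ and $\|g\|^2=P|g|_\tau^2$. Divide $[0,1]$ into bins of length $b$. Let $\Pi_n$ and $\Pi$ denote conditional expectation given the bin of $\bar Y$, under $P_n$ and $P$ respectively, with $\Pi_n=0$ on empty bins.

*Candidates.* Lemma 1 below splits $\Theta$ into finitely many classes. From each class that contains a parameter with uniform $\mu$, choose one such parameter, and call the resulting set $\mathcal N$. For $\vartheta$ with uniform $\mu$, let $E_\vartheta(\cdot\mid H)$ denote expectation for the segment $W_k$ given $T>t_k$ and $H_k=H$, and let $\pi_\vartheta(\cdot\mid H)$ be the corresponding law of $X(t_k)$. Bayes' formula defines these for every $H$, since the attendance factors cancel. Put
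$$
f_\vartheta(H,t)=\int S^\vartheta_x(t)\,\pi_\vartheta(dx\mid H)\quad\text{if}\quad\int|x-\bar Y|\,\pi_\vartheta(dx\mid H)\le b, \tag{1}
$$
and $f_\vartheta(H,t)=S^\vartheta_{\bar Y}(t)$ otherwise. The candidates are the $f_\vartheta$ with $\vartheta\in\mathcal N$.

*Pilot estimator.* A correct forecast agrees on average with its own update $w$ time units later. This update is
$$
Bf(t)=R(t)\quad(t\le w),\qquad Bf(t)=R(w)f(H^+,t-w)\quad(t>w).
$$
Let $d_{f,\vartheta}$ be $E_\vartheta(Bf\mid H)-f$ truncated to $[-\eta,\eta]$, and measure the disagreement by
$$
D_n(f)=\max_{\vartheta\in\mathcal N}\big(\|Bf-f\|_n^2-\|Bf-f-d_{f,\vartheta}\|_n^2\big)_+ .
$$
The pilot $\hat f$ is a candidate minimizing
$$
L^6D_n(f)+\|\Pi_n(R-f)\|_n^2. \tag{2}
$$

*Survival function.* We correct the pilot by a histogram of its residuals:
$$
\hat S=\hat f+\Pi_n(R-\hat f). \tag{3}
$$

*Hazard.* Fix a smooth probability density $K$ with support in $(\delta/4,\delta/2)$, and let $\gamma_i(t)=K(t-t_i)/\sum_{i'}K(t-t_{i'})$. With $f'=\partial f/\partial t$, define for $t\in[\delta,\tau]$
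$$
Gf(W_j,t)=\sum_i\gamma_i(t)R_j(t_i)f'(H_{j+i},t-t_i).
$$
Let $\tilde f$ be the pilot computed from the first half of the sample, and let $\tilde\Pi_n$ be the histogram operator of the second half, with the same tuning constants. Put
$$
\hat h=-\frac{\tilde f'+\tilde\Pi_n(G\tilde f-\tilde f')}{\max(\hat S,e^{-\Lambda\tau})}. \tag{4}
$$

## 3. Asymptotic theory

In the first theorem, the expectation is over both the sample and the new individual.

**Theorem 1.** *Assume [B1]–[B4]. For all $n\ge n_0$, $m\ge(\log n)^{130}$, $j\in J$ and $\theta\in\Theta$,*
$$
E\Big[\sup_{\delta\le t\le\tau}\big\{|\hat S(H_j,t)-S^{(j)}(t)|^2+|\hat h(H_j,t)-h^{(j)}(t)|^2\big\}\,\Big|\,T>t_j\Big]\le\frac Cn .
$$
*For $1\le m<(\log n)^{130}$, there are estimators for which the left side is at most $C(\log n)^{77}/n$.*

To describe the limit, let $\ell^x(s)$ be the local time of $X$ with respect to $\rho(x)\,dx$. It is jointly continuous (Itô & McKean, 1965, §5.4). Define
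$$
A_x(t)=\int_{s_0}^{s_1}1(T>s+t,\ U\ge s+\tau)\,\ell^x(ds).
$$
An observer who saw $X$ exactly and continuously could estimate $S_x(t)$ by $\sum_iA_{x,i}(t)/\sum_iA_{x,i}(0)$. The limit of that landmark estimator is the centred Gaussian process $\mathbb G_x$ with the covariance of
$$
\{A_x(t)-S_x(t)A_x(0)\}/E\{A_x(0)\}.
$$
Estimator (3) has the same limit.

**Theorem 2.** *Assume [B1]–[B4], with $\theta$ and the law of $U$ fixed. Let $n\to\infty$, with any $m=m_n\ge(\log n)^{130}$ and $j=j_n\in J$. Condition on $T>t_j$ and on the measurements and marker path of the new individual. The bounded Lipschitz distance between the conditional law of*
$$
n^{1/2}\{\hat S(H_j,\cdot)-S^{(j)}\}\quad\text{in }\ell^\infty[\delta,\tau]
$$
*and the law of $\mathbb G_x$ at $x=X(t_j)$ tends to zero in probability.*

The forecasts are this accurate although $h_x$ cannot be estimated well. For an integer $\beta\ge0$, let $\Theta_\beta$ consist of those $\theta\in\Theta$ for which the derivatives of $\rho,\kappa,\mu,\alpha$ up to order $\beta$ are bounded by $\Lambda$.

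**Theorem 3.** *Assume [B1]–[B4], and fix $\beta$ and $t\in(0,\tau]$. There is $c>0$, depending also on $\beta$ and $t$, such that for $n\ge n_0$ and all $m\ge1$,*
$$
\inf_{\check h}\sup_{\theta\in\Theta_\beta}E\int_0^1\{\check h_x-h_x(t)\}^2dx\ \ge\ c\,(m^{1/2}L^6)^{-2\beta-2},
$$
*where the infimum is over all estimators.*

At $m=\lceil(\log n)^{130}\rceil$, the same data therefore give the parametric rate for $h^{(j)}$ and at best a logarithmic rate for $h_x$, whatever finite smoothness is assumed.

## 4. Confidence bands

The pilot does not enter the limit in Theorem 2, so it need not be resampled. Let $I$ be the bin containing $\bar Y_j$ for the new individual, and let $V_1,\dots,V_n$ be independent standard normal variables. With $\Pi_nR$ evaluated on $I$, put
$$
\mathbb G^*(t)=n^{1/2}\,\frac{\sum_iV_i\sum_{j'\in J}Z_{ij'}1(\bar Y_{ij'}\in I)\{R_{ij'}(t)-\Pi_nR(t)\}}{\sum_i\sum_{j'\in J}Z_{ij'}1(\bar Y_{ij'}\in I)},
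$$
where $0/0=0$. For $0<\gamma<1$, let $\hat c$ be the $1-\gamma$ quantile of $\sup_{[\delta,\tau]}|\mathbb G^*|$ given the data.

**Theorem 4.** *Under the assumptions of Theorem 2,*
$$
\mathrm{pr}\Big\{\sup_{\delta\le t\le\tau}|\hat S(H_j,t)-S^{(j)}(t)|\le n^{-1/2}\hat c\ \Big|\ T>t_j,Y_1,\dots,Y_j\Big\}\to1-\gamma
$$
*in probability.*

Coverage thus holds conditionally on the individual's own history. For the hazard, Theorem 1 and Markov's inequality give a conservative band of width $O(n^{-1/2})$, with coverage averaged over histories.

## 5. Conclusion

For diffusion markers, superefficiency does not depend on exact or continuous observation, provided that the forecast conditions on what was measured.

The results have limits. The search in (2) is over a very large finite set, and we give no practical algorithm. The exponent 130 is not optimized and offers no guidance for study design. We do not know whether a bounded number of visits permits the exact rate. We derive no limit law for $\hat h$ and do not claim that the variance of $\mathbb G_x$ is minimal. The proofs use one dimension essentially, both in the forgetting argument and through local times.

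## Appendix

### A.1. Basic definitions and preliminary results

Realize $T$ as the time at which $\int_0^t\alpha(X)$ passes an independent unit exponential variable, and let $X$ and the $Y_j$ continue after $T$. Let $\mathcal F_j$ be generated by $U$ and by the marker, the measurements and the survival status up to $t_j$. Put $\bar t=\lceil s_1+\tau\rceil+1$.

Throughout, $n$ is large. Except in §A.2, Step 5 of §A.5 and §A.7, we assume $m\ge(\log n)^{130}$, so that $L^{130}\le Cm$. Then $2k\le l$, the numbers $w,\eta,b$ tend to zero, and
$$
b^2/w\le CL^{-6},\qquad \eta\,w\,m^{1/2}L^6\le CL^{-6}. \tag{A1}
$$

*Heat kernel.* The killed semigroup $Q_t\varphi(x)=E_x[\varphi\{X(t)\}1(T>t)]$ is self-adjoint on $L^2(\rho\,dx)$, with Dirichlet form $\int(\kappa\varphi'^2+\alpha\varphi^2\rho)\,dx$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\rho$ for the inner product and norm of this space. Let $q_t\le p_t$ be the killed and unkilled transition densities with respect to $\rho\,dx$.

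In the coordinate $\int_0^x\rho$, the generator is $(\rho\kappa\varphi')'$. Extend its coefficient evenly and periodically to the line. The heat kernel of a uniformly elliptic operator of this form is at most $Ct^{-1/2}e^{-c(x-z)^2/t}$ (Aronson, 1967). Folding back and using the strong Markov property gives
$$
p_t\le C(1+t^{-1/2}),\qquad \mathrm{pr}_x\Big\{\sup_{u\le t}|X(u)-x|>r\Big\}\le Ce^{-cr^2/t}. \tag{A2}
$$
Binomial and Gaussian tail bounds then yield
$$
\mathrm{pr}\big\{|\bar Y_j-X(u)|>b/L\text{ for some }k\le j\le m\bar t,\ u\in[t_j,t_{j+1}]\big\}\le Ce^{-cL^2}. \tag{A3}
$$

*Comparison of landmarks.* On $\{T>t\}$, the variable $X(t)$ has Lebesgue density $\rho\,Q_t(\mu/\rho)$, which lies in $[c,C]$ for $t\le\bar t$. Let $P_x$ be the law of $W_k$ restricted to $\{T>t_k\}$ when $X(0)=x$. For $k\le j\le m\bar t$, let $P^{(j)}$ be the law of $W_j$ restricted to $\{T>t_j\}$. By the Markov property,
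$$
P^{(j)},\quad P\quad\text{and}\quad\int_0^1P_x\,dx\quad\text{are within constant factors of each other.} \tag{A4}
$$
This remains true if the latent path over the segment is included, as we do when needed.

*Regularity in $x$.* We have $\partial_tS_x(t)=-Q_t\alpha(x)$ and $\partial_x(\kappa\,\partial_xS)=\rho(\alpha S-Q_t\alpha)$, and $\kappa\,\partial_xS$ vanishes at $0$. Hence $S_x(t)$ is $C$-Lipschitz in $(x,t)$. By (1), for every $H$ and $t$,
$$
|f_\vartheta(H,t)-S^\vartheta_{\bar Y}(t)|\le Cb. \tag{A5}
$$

*Regularity in $t$.* The function $S_x(z)=\langle q_{\delta/8}(x,\cdot),Q_{z-\delta/8}1\rangle$ is holomorphic and bounded by $C$ on $\operatorname{Re}z>\delta/8$. So is every signed mixture $g$ of such functions with bounded total mass. On $[\delta/4,\tau]$, a Chebyshev series of degree $C\log n$ approximates $g$ and its first two derivatives within $n^{-1}$. For polynomials of degree $N$, the supremum norm is at most $CN$ times the $L^2$ norm, and differentiation multiplies the supremum norm by at most $CN^2$. Therefore
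$$
\sup_{[\delta/4,\tau]}|g^{(r)}|\le C(\log n)^{1+2r}|g|_\tau+Cn^{-1}\qquad(r=0,1,2). \tag{A6}
$$
Here the degree is taken large enough to absorb the logarithmic factors in the approximation error.

*Conditional expectations.* If finite measures $\nu,\nu'$ are at $L^1$ distance at most $\varepsilon$ and $|F|\le1$, then for any statistic $H$,
$$
\int|E_\nu(F\mid H)-E_{\nu'}(F\mid H)|\,d\nu\le2\varepsilon. \tag{A7}
$$
This follows by writing both conditional expectations as ratios of densities.

### A.2. Entropy of the observed model

**Lemma 1.** *For $n\ge n_0$ and every $m\ge1$, the set $\Theta$ can be split into at most $\exp(Cm^{1/2}L^6)$ classes such that, within each class, the laws of the uncensored record on $[0,\bar t]$ are at $L^1$ distance at most $\varepsilon$.*

*Proof.* Put $\varepsilon_1=(nm)^{-9}$. Rounding refers to a grid of mesh $(nm)^{-12}$. Rounding $p$ and $\sigma$ changes the law by at most $Cm\varepsilon_1$ and leaves $e^{CL}$ possible values, so we treat them as fixed.

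*Step 1: the likelihood.* Let $Q=Q_{1/m}$, and let $M_y$ be multiplication by the density of $Y_j$ at $y$ given $X(t_j)=x$. Integrals over $y$ include a unit mass at $*$. With $v_0=\mu/\rho$, the density of the record is
$$
\langle v_0,\,QM_{y_1}\cdots QM_{y_j}v\rangle. \tag{A8}
$$
Here $v=Q_u\alpha$ if $T=t_j+u$ with $0<u\le1/m$, and $v=1$, $j=m\bar t$ if $T>\bar t$.

*Step 2: stability.* The operator norm of any run of consecutive factors in (A8), integrated over its $y$ variables, is at most $N=Cm^{1/2}$. To see this, first remove any factor $M_y$ at either end, at a cost $\int\|M_y\|\,dy\le C$. What remains is the identity, $Q$, or $Q\Gamma_yQ$, where $\Gamma_y$ is a positive kernel with $\int\Gamma_y1\,dy\le1$. The operator $Q\Gamma_yQ$ is a mixture of the rank-one operators $q_{1/m}(\cdot,x)\otimes q_{1/m}(x',\cdot)$ with total mass $\langle1,\Gamma_y1\rangle$. By (A2), each of these has norm at most $Cm^{1/2}$.

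Now perturb $v_0$, $v$, $Q$ and $M_y$ by at most $C\varepsilon_1$ in norm, where the norms are integrated over $u$ for $v$ and over $y$ for $M_y$. Expand (A8) in the perturbations. A term with $i$ perturbed factors has at most $i+1$ unperturbed runs, and its norm bound factorizes under the integral. The total $L^1$ change is thus at most
$$
\sum_{j\le m\bar t}CN\{(1+CN\varepsilon_1)^{2j+2}-1\}\le Cm^3\varepsilon_1\le\varepsilon/4. \tag{A9}
$$

*Step 3: approximation.* The $i$th derivative of the $N(0,\sigma^2)$ density has $L^1$ norm at most $\sigma^{-i}(i!)^{1/2}$. Hence $M_y=\sum_ic_i(y)x^i$ with $\int|c_i|\,dy\le\Lambda^i(i!)^{-1/2}$. Keeping $CL$ terms gives error at most $\varepsilon_1$.

The map $z\mapsto Q_z\alpha$ is holomorphic and bounded in $L^2(\rho\,dx)$ on $\operatorname{Re}z>0$. Cover $[\varepsilon_1,1/m]$ by $CL$ intervals $[u_0,2u_0]$. On each, expand in powers of $(u-3u_0/2)/u_0$. The coefficients have norm at most $C$, and $CL$ terms give error at most $\varepsilon_1$. For $u<\varepsilon_1$, replace $v$ by zero. These coefficients, together with $v_0$ and $1$, form a list of $CL^2$ vectors.

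Divide $[0,1]$ into $\lceil m^{1/2}\rceil$ equal cells $I_a$, and let $I_a^+$ be $I_a$ enlarged by $\lceil L\rceil$ cells on each side, within $[0,1]$. Let $Q^a$ be $Q$ with additional killing on leaving $I_a^+$. The positive kernel $1_{I_a}(Q-Q^a)$ has row integrals at most $Ce^{-cL^2}$ by (A2), and column integrals at most one. By Schur's test its norm is at most $Ce^{-cL^2}$. The min–max principle shows that the $i$th eigenvalue of $Q^a$ is at most $\exp\{-c(i-1)^2/L^2\}$.

Let $\mathcal V_a\subset L^2(I_a)$ contain the restrictions to $I_a$ of the listed vectors and of the first $\lceil L^2\rceil$ eigenfunctions of $Q^a$. We may take all $\mathcal V_a$ to have the same dimension, at most $CL^2$ and independent of $\theta$. Let $\Pi_{\mathcal V}$ be the orthogonal projection on $\mathcal V=\bigoplus_a\mathcal V_a$. Then $\|Q-\Pi_{\mathcal V}Q\|\le Cm^{1/2}e^{-cL^2}$. Since $Q$ is self-adjoint, it is within $\varepsilon_1$ of
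$$
\tilde Q=\sum_a\Pi_{\mathcal V}1_{I_a}Q1_{I_a^+}\Pi_{\mathcal V}.
$$

*Step 4: counting.* Choose orthonormal bases of the $\mathcal V_a$. After these approximations, (A8) depends only on the coordinates of the listed vectors, the banded matrix of $\tilde Q$, and the $CL$ block-diagonal matrices $\Pi_{\mathcal V}x^i\Pi_{\mathcal V}$. These are at most $Cm^{1/2}L^5$ numbers, each bounded by $C$. Rounding them amounts to a further perturbation of the size allowed in Step 2. Put two parameters in the same class when all their rounded numbers agree, and apply (A9). ∎

### A.3. Memory of the forecast

In the next lemma, a star denotes conditioning on $T>t_k$, and $H=H_k$.

**Lemma 2.** *For every $\theta\in\Theta$ and every Borel $v$ with $|v|\le1$,*
$$
E^*\big|E^*[v\{X(t_k)\}\mid X(0),H]-E^*[v\{X(t_k)\}\mid H]\big|\le Ce^{-cL^2}.
$$

*Proof.* Given $H$, let $X'$ be an independent draw from the conditional law under $\mathrm{pr}^*$ of the path $X$ on $[0,t_k]$. Then $(X,H)$ and $(X',H)$ have the same law. Write $X_j=X(t_j)$ and $r=k/m^{1/2}\ge L^2$. Conditioning on $T>t_k$ multiplies probabilities by at most $C$ and does not alter the law of $H$ given $X$. Denote the density of that law by $\mathrm{lik}(H\mid X)$.

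*Step 1: reduction to meeting.* Given $H$, the pair $(X,X')$ has, relative to two independent diffusions, a density proportional to $\Phi(X)\Phi(X')$, where
$$
\Phi(X)=\mathrm{lik}(H\mid X)\exp\Big\{-\int_0^{t_k}\alpha(X)\Big\}.
$$
Exchange the two paths after their first meeting. This preserves the product law, by the strong Markov property, and it preserves $\Phi(X)\Phi(X')$. Hence, for any function $\chi$ with $|\chi|\le1$, the variable $\chi\{X(0),H\}\{v(X_k)-v(X_k')\}$ has mean zero on the event that the paths meet. Taking $\chi$ to be the sign of the difference in the lemma bounds its left side by $2\,\mathrm{pr}^*(\text{no meeting})$.

*Step 2: paths that do not meet are close.* Let $a\in(0,1)$ be a constant to be chosen, and let $O$ be the set of attended visits. Outside an event of probability $4e^{-ar/2}+e^{-ck}$, we have $|O|\ge pk/2$, and both $|\sum_O(Y_j-X_j)|$ and $|\sum_O(Y_j-X'_j)|$ are at most $\sigma(akr)^{1/2}$. If the paths do not meet, $X-X'$ has constant sign, so
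$$
\sum_{j\in O}|X_j-X_j'|\le2\sigma(akr)^{1/2}.
$$
At least $pk/4$ indices $j\le k$ then satisfy $|X_j-X'_j|\le8\sigma p^{-1}a^{1/2}m^{-1/4}$. When this last property holds, we say that $X$ shadows $X'$.

*Step 3: shadowing a fixed path is unlikely.* Fix a path $x'$, and split the visits into blocks of length $N=\lceil C_1am^{1/2}\rceil$. By (A2), under the unconditioned law, the expected number of close indices in a block given the past is at most
$$
\sum_{i\le N}Ca^{1/2}m^{-1/4}(m/i)^{1/2}\le CC_1^{-1/2}N.
$$
Choose $C_1$, independently of $a$, so that this is at most $pN/16$. There are at most $2k/N$ blocks, so the conditional means sum to at most $pk/8$. The Azuma–Hoeffding inequality gives, for large $n$,
$$
\mathrm{pr}^*(X\text{ shadows }x')\le C\exp\{-p^2k/(64N)\}\le Ce^{-c_1r/a}, \tag{A10}
$$
with $c_1$ independent of $a$.

*Step 4: the measurements carry little information.* Now use blocks of $\lceil m^{1/2}\rceil$ visits, of which there are at most $r+1$. Let $\omega_i$ be the oscillation of $X$ over the time interval of block $i$, in units of $m^{-1/4}$. By (A2), $E\{\exp(c\omega_i^2)\mid\text{past}\}\le2$. Thus $\sum_i\omega_i^2\le Cr$ outside an event of probability $Ce^{-r}$.

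Let $z$ be the step function whose value on each block is the initial value of $X$ on that block, rounded down to a multiple of $m^{-1/4}$. When $\sum\omega_i^2\le Cr$, we have $\sum_{j\le k}(X_j-z_j)^2\le Cr$. Moreover, the increments of $z$ are integers in these units, with absolute sum at most $Cr$. So $z$ lies in a fixed set $\mathcal Z$ of size at most $(m^{1/4}+1)e^{Cr}\le e^{C'r}$.

Given $X$ and $O$, the variable $\log\{\mathrm{lik}(H\mid X)/\mathrm{lik}(H\mid z)\}$ is $N(s/2,s)$ with $s=\sigma^{-2}\sum_O(X_j-z_j)^2\le Cr$. Let $\bar q$ be the average of the densities $\mathrm{lik}(\cdot\mid z)$ over $\mathcal Z$. Outside an event of probability $Ce^{-r}$,
$$
\mathrm{lik}(H\mid X)\le e^{C_2r}\bar q(H), \tag{A11}
$$
with $C_2$ independent of $a$.

*Step 5: conclusion.* The law of $(X,H,X')$ is $\mathrm{pr}^*(dx)\,\mathrm{lik}(y\mid x)\,dy\,\mathrm{pr}^*(dx'\mid y)$. Replacing $\mathrm{lik}(y\mid x)$ by $\bar q(y)$ makes the two paths independent. By (A10), the probability that (A11) holds and $X$ shadows $X'$ is therefore at most $C\exp(C_2r-c_1r/a)$. Choose $a$ so that $c_1/a\ge C_2+1$. ∎

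Let $\theta_0$ be the true parameter with $\mu$ replaced by the uniform density, and let $\theta_1\in\mathcal N$ belong to its class. Write $f_0=f_{\theta_0}$ and $f_1=f_{\theta_1}$.

**Lemma 3.** *Let $\vartheta\in\{\theta_0,\theta_1\}$ and $k\le j\le m\bar t$. If $F$ depends only on the part of the segment after the landmark and $|F|\le1$, then*
$$
E\big[1(T>t_j)\,\big|E\{F(W_j)\mid T>t_j,Y_1,\dots,Y_j\}-E_\vartheta(F\mid H_j)\big|\big]\le C\varepsilon,
$$
*and $P|E_P(F\mid H)-E_\vartheta(F\mid H)|\le C\varepsilon$. Moreover, for $0\le t\le\tau$,*
$$
E\{1(T>t_j)\,|S^{(j)}(t)-f_\vartheta(H_j,t)|\}\le C\varepsilon. \tag{A12}
$$

*Proof.* Let $v(x)$ be the mean of $F$ when the marker is $x$ at the landmark. If we condition additionally on $X(t_{j-k})=x$, the first conditional expectation becomes $E^*[v\{X(t_k)\}\mid X(0)=x,H=H_j]$. Lemma 2 for $\theta_0$, (A4) and Jensen's inequality prove the first two claims for $\theta_0$. They follow for $\theta_1$ from (A7) and (A4).

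By (A3) and Markov's inequality, the condition in (1) fails on $\{T>t_k\}$ with probability at most $Ce^{-cL^2}/b\le\varepsilon$ under $\vartheta$, hence at most $2\varepsilon$ under $\theta_0$. Taking $F=R(t)$ and using (A4) proves (A12). ∎

### A.4. Sums over landmarks

**Lemma 4.** *Let $\Phi$ be a finite nonempty set of functions bounded by one that depend only on $H$ and on the record during the next $w$ time units. There is a random variable $\zeta\ge0$ with $E\zeta\le C\{1+w\log(3|\Phi|)\}/n$ such that*
$$
|(P_n-P)\varphi|\le P\varphi^2+\zeta\qquad(\varphi\in\Phi).
$$

*Proof.* Define $\tilde P_n\varphi$ by replacing each term $Z_j\varphi(W_j)$ of $P_n\varphi$ by its conditional mean given $\mathcal F_{j-k-1}$. Then $\tilde P_n\varphi=\langle\hat\mu,\psi\rangle$, where $\psi(x)=P_x\varphi$ and
$$
\hat\mu=\frac1{nm}\sum_i\sum_{j\in J}1(T_i>t_{j-k-1},\,U_i\ge t_j+\tau)\,q_{1/m}\{X_i(t_{j-k-1}),\cdot\}.
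$$
Put $\zeta_1=\|\hat\mu-E\hat\mu\|_\rho$. By independence, the semigroup property and (A2),
$$
E\zeta_1^2\le\frac1{nm^2}\sum_{j,j'\in J}\sup p_{(|j-j'|+2)/m}\le\frac Cn .
$$
By (A4), $\|\psi\|_\rho^2\le CP\varphi^2$. Hence both $|(\tilde P_n-P)\varphi|$ and $|(\tilde P_n-P)\varphi^2|$ are at most $C\zeta_1(P\varphi^2)^{1/2}$.

Split $J$ into residue classes modulo $N=k+l+1$. Within a class, the terms of $nm(P_n-\tilde P_n)\varphi$ are martingale differences bounded by two. Use $e^x\le1+x+x^2$ for $|x|\le1$ within each class, and Jensen's inequality across classes. This gives
$$
E\exp\Big[\frac{nm}{2N}\big\{\pm(P_n-\tilde P_n)\varphi-\tfrac12\tilde P_n\varphi^2\big\}\Big]\le1.
$$
So $\zeta_2=\max_\varphi\{|(P_n-\tilde P_n)\varphi|-\tfrac12\tilde P_n\varphi^2\}_+$ has mean at most $2N\log(3|\Phi|)/(nm)$. Finally,
$$
|(P_n-P)\varphi|\le\tfrac12P\varphi^2+C\zeta_1(P\varphi^2)^{1/2}+\zeta_2\le P\varphi^2+C\zeta_1^2+\zeta_2.\qquad∎
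$$

We also need a maximal inequality. For a right-continuous process $\chi$ on an interval, let $\|\chi\|_\infty$ be its supremum norm and let $\|\chi\|_v$ be $\|\chi\|_\infty$ plus its total variation. For independent copies $\chi_i$ and independent Gaussian or Rademacher multipliers $V_i$,
$$
E\Big\|n^{-1/2}\sum_iV_i\chi_i\Big\|_\infty^2\le C\big(E\|\chi\|_\infty^2\,E\|\chi\|_v^2\big)^{1/2}. \tag{A13}
$$
Indeed, $\{\chi_i(t)-\chi_i(s)\}^2$ is at most $\|\chi_i\|_v$ times the variation of $\chi_i$ on $[s,t]$. The empirical $L^2$ covering number at radius $r$ is therefore at most $1+r^{-2}n^{-1}\sum_i\|\chi_i\|_v^2$. Dudley's entropy bound, integrated up to $(n^{-1}\sum_i\|\chi_i\|_\infty^2)^{1/2}$, and the Cauchy–Schwarz inequality give (A13). By symmetrization, (A13) also holds for the centred sum without multipliers.

Call a bin $I$ bad if $P_n(\bar Y\in I)<P(\bar Y\in I)/2$, and let $\beta_n$ be the total $P$-mass of the bad bins.

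**Lemma 5.** *For every bin $I$, the variable $O_I=m^{-1}\sum_{j\in J}Z_j1(\bar Y_j\in I)$ satisfies $EO_I\ge cb$ and $EO_I^4\le Cb^4$. Also $E\beta_n\le Ce^{-cn}$. If $\chi(W,t)$ is a fixed function with $\|\chi(W,\cdot)\|_v\le C$, then*
$$
E\{(P+P_n)\|\Pi_n\chi-\Pi\chi\|_\infty^2\}\le C/n.
$$

*Proof.* The lower bound on $EO_I$ follows from (A3) and the lower bound on the marker density. Outside the event in (A3), $O_I$ is at most the time that $X$ spends before $\bar t$ in an interval of length $3b$. By (A2), this time has mean at most $Cb$ from every starting point. By the Markov property its fourth moment is at most $4!\,(Cb)^4$.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ shows that $I$ is bad with probability at most $\exp\{-n(EO_I)^2/(8EO_I^2)\}\le e^{-cn}$.

On any other bin, $\Pi_n\chi-\Pi\chi$ equals $P_n\{1(\bar Y\in I)(\chi-\Pi\chi)\}/P_n(\bar Y\in I)$. The numerator is an average of independent centred processes with $\|\cdot\|_v\le CO_I$. By (A13), its supremum has second moment at most $Cb^2/n$. Each of the $1/b$ bins thus contributes at most $Cb/n$ when it is not bad, and the bad bins contribute at most $CE\beta_n$. ∎

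### A.5. Proof of Theorem 1

For a candidate $f$, or for $f=f_0$, put
$$
d_f=E_P(Bf\mid H)-f,\qquad e_f=f-f_0,\qquad g_f=e_f-\Pi e_f.
$$
We show that $D_n(f)$ measures $\|d_f\|^2$, that $d_f$ controls $g_f$, and that the second term of (2) controls $\Pi e_f$.

The true forecasts satisfy $S^{(j)}(t)=E\{R_j(w)S^{(j+l)}(t-w)\mid T>t_j,Y_1,\dots,Y_j\}$ for $t>w$. Applying (A12) at $j$ and $j+l$ gives
$$
\|d_{f_r}\|^2+\|\Pi(R-f_r)\|^2\le C\varepsilon\qquad(r=0,1). \tag{A14}
$$

*Step 1: the criterion $D_n$.* By (A5) and the Lipschitz bound on $S$, uniformly in $f$ and $t$,
$$
|Bf-f|\le\Upsilon:=C\{1-R(w)+b+w+R(w)|\bar Y^+-\bar Y|\},
$$
where $\bar Y^+$ is the local mean in $H^+$. By (A2) and (A3), $E_P(\Upsilon^2\mid H)\le Cw+\nu(H)$, where $\nu\ge0$ and $P\nu\le Ce^{-cL^2}$. Thus $|d_f|\le\eta$ outside the set $\{\nu>w\}$, whose $P$-mass is at most $\varepsilon$. Since $l\ge k$, Lemma 3 applies to $F=Bf(t)$, and it gives
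$$
\|d_{f,\theta_1}-d_f\|^2\le C\varepsilon. \tag{A15}
$$

For $d=d_{f,\vartheta}$, let $\varphi=|Bf-f|_\tau^2-|Bf-f-d|_\tau^2$. Then
$$
P\varphi=\|d_f\|^2-\|d_f-d\|^2,\qquad|\varphi|\le C\eta,\qquad P\varphi^2\le C\eta^2\|d\|^2+C\varepsilon.
$$
Also $|g_f|\le Cb$ by (A5). Apply Lemma 4 to all the functions $\varphi/(C\eta)$ and $|g_f|_\tau^2/\eta$, which number at most $2|\mathcal N|^2$. Put $\omega=\eta\zeta+\varepsilon/\eta$. By Lemma 1 and (A1), $E\omega\le C/(nL^6)$. We obtain
$$
|(P_n-P)\varphi|\le C\eta\|d\|^2+C\omega,\qquad\|g_f\|_n^2\le2\|g_f\|^2+\omega. \tag{A16}
$$
For large $n$ we have $C\eta\le1/4$, and always $\|d\|^2\le2\|d_f\|^2+2\|d-d_f\|^2$. Using (A15) for the lower bound, we get for all candidates simultaneously
$$
\tfrac12\|d_f\|^2-C\omega\le D_n(f)\le\tfrac32\|d_f\|^2+C\omega. \tag{A17}
$$

*Step 2: smoothing.* Let $\psi_u(x)=P_x\,e_f(\cdot,u)$. By (A4), $\int_0^\tau\|\psi_u\|_\rho^2\,du\le C\|e_f\|^2$. Put $v_t=Q_{w-t_k}\psi_{t-w}$ for $t>w$, and $v_t=0$ otherwise. If $X^\circ$ is the marker at the landmark, the Markov property gives
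$$
e_f(H,t)=E_P\{v_t(X^\circ)\mid H\}-d_f+d_{f_0}.
$$
Since $w-t_k\ge w/2$, the spectral theorem yields $\int(\partial_xv_t)^2dx\le C\|\psi_{t-w}\|_\rho^2/w$.

Let $\bar x$ be the midpoint of the bin of $\bar Y$. Outside the event in (A3),
$$
|v_t(X^\circ)-v_t(\bar x)|^2\le b\int_{|x-X^\circ|\le b}(\partial_xv_t)^2dx.
$$
The variable $X^\circ$ has a bounded density under $P$, and $|v_t|\le1$. Hence $\|v_\cdot(X^\circ)-v_\cdot(\bar x)\|^2\le C(b^2/w)\|e_f\|^2+C\varepsilon$. As $\Pi e_f$ is the best approximation to $e_f$ by a function of the bin, (A1) and (A14) give
$$
\|g_f\|^2\le C\big(L^{-6}\|e_f\|^2+\|d_f\|^2+\varepsilon\big). \tag{A18}
$$

*Step 3: the survival function.* Write $e=e_{\hat f}$ and $g=g_{\hat f}$, and let
$$
\Omega=L^6\omega+\|\Pi_n(R-f_0)\|_n^2+\|\Pi_n(R-f_1)\|_n^2+\beta_n.
$$
By Lemma 5 and (A14), $E\Omega\le C/n$. Comparing (2) at $\hat f$ and at $f_1$, and using (A17), gives
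$$
\|d_{\hat f}\|^2\le CL^{-6}\Omega,\qquad\|\Pi_n(R-\hat f)\|_n^2\le C\Omega.
$$
On nonempty bins, $\Pi e=\Pi_n(R-f_0)-\Pi_n(R-\hat f)-\Pi_ng$. With (A16), this yields
$$
\|\Pi e\|^2\le2\|\Pi e\|_n^2+C\beta_n\le C(\Omega+\|g\|^2).
$$
Now $\|e\|^2=\|\Pi e\|^2+\|g\|^2$, and (A18) gives $\|g\|^2\le CL^{-6}(\|e\|^2+\Omega)$. For large $n$ it follows that $\|e\|^2\le C\Omega$ and $\|g\|^2\le CL^{-6}\Omega$. Thus
$$
E\|e\|^2\le C/n,\qquad E\|g\|^2\le C/(nL^6). \tag{A19}
$$

The error of (3) decomposes as
$$
\hat S-f_0=\Pi_n(R-f_0)+(e-\Pi_ne).
$$
On bins that are not bad, $e-\Pi_ne=g-\Pi_ng$. Therefore $\|e-\Pi_ne\|^2\le2\|g\|^2+4\|g\|_n^2+C\beta_n$, and the right side has mean at most $Cn^{-1}(\log n)^{-6}$.

Inequality (A6) applies to $e-\Pi_ne$, to $\Pi(R-f_0)$ and to $S^{(j)}-f_0$. Together with (A4), (A12) and (A14), it shows that for the new individual
$$
\hat S-S^{(j)}=(\Pi_n-\Pi)(R-f_0)+r_n,\qquad E\Big(\sup_{[\delta,\tau]}r_n^2\,\Big|\,T>t_j\Big)\le\frac{C}{n(\log n)^4}. \tag{A20}
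$$
Lemma 5 and (A4) now give the bound for $\hat S$.

*Step 4: the hazard.* Here $e$, $g$ and $\psi$ refer to $\tilde f$, for which (A19) also holds. On $[\delta,\tau]$, the function $G\tilde f-\tilde f'$ and its derivative are bounded by $C$. Conditioning on the first half of the sample, Lemma 5 allows us to replace $\tilde\Pi_n$ by $\Pi$ in (4), at a cost $C/n$ in mean squared supremum. The numerator minus $f_0'$ then equals
$$
g'+\Pi(Gf_0-f_0')+\Pi Ge.
$$
We bound the mean squared supremum of each term by $C/n$.

For $g'$, this follows from (A6) and (A19). For the second term, differentiating the tower property gives
$$
E\{R_j(t_i)\,(S^{(j+i)})'(t-t_i)\mid T>t_j,Y_1,\dots,Y_j\}=(S^{(j)})'(t).
$$
The weights $\gamma_i(t)$ sum to one and are at most $C/m$. So the second term is controlled by the errors in replacing these derivatives by $f_0'$. By (A12) and (A6), those errors have mean squared supremum $O(n^{-2})$.

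For the third term, put $a(u)=K(u)\,q_{t-u-t_k}(x,\cdot)$. On the support of $K$ we have $t-u-t_k\ge\delta/4$, so $\|a(u)\|_\rho+\|a'(u)\|_\rho\le C$. Given the past and marker value $x$ at the landmark, the mean of $Ge(t)$ is a bounded multiple of
$$
m^{-1}\sum_i\langle a(t-t_i),\psi'_{t-t_i}\rangle,
$$
where $\psi'_u=\partial\psi_u/\partial u$. This is a Riemann sum for
$$
\int\langle a(u),\psi_u'\rangle\,du=-\int\langle a'(u),\psi_u\rangle\,du,
$$
whose absolute value is at most $C\|e\|$. By (A4) and (A6), the error of the Riemann sum is at most $Cm^{-1}\{(\log n)^5\|e\|+n^{-1}\}$. Hence $|\Pi Ge|\le C(\|e\|+n^{-1})$ uniformly, and (A19) applies.

Finally, $S^{(j)}\ge e^{-\Lambda\tau}$ and $|(S^{(j)})'|\le\Lambda$. The error of the ratio (4) is therefore at most $C$ times the sum of the errors of its numerator and of $\hat S$. This proves the bound for $\hat h$.

*Step 5: few visits.* Let $m<(\log n)^{130}$. Choose one parameter from each class of Lemma 1. Among the corresponding full-history forecasts $S_\vartheta^{(j)}$, take one that minimizes $\sum_iZ_{ij}|R_{ij}-S^{(j)}_{\vartheta,i}|_\tau^2$.

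The excess loss over the true forecast is bounded. Its mean is the squared $L^2$ error, and its second moment is at most $C$ times its mean. Bernstein's inequality, a union bound and (A7) give an expected squared $L^2$ error of at most $Cm^{1/2}L^6/n$. By (A6), passing to the supremum of the error and of its derivative costs a factor $C(\log n)^6$. The selected forecast and its negative logarithmic derivative thus attain $C(\log n)^{77}/n$. ∎

### A.6. Proofs of Theorems 2 and 4

Take any sequence of bins $I=I_n$ converging to a point $x\in[0,1]$. Write $\rho(I)=\int_I\rho$ and
$$
A_I(t)=\frac1{m\rho(I)}\sum_{j\in J}Z_j1(\bar Y_j\in I)R_j(t).
$$
Define $\chi_I$ in the same way with $R_j-f_0(H_j,\cdot)$ in place of $R_j$, and put $\chi_x=A_x-S_xA_x(0)$.

Let $I^+$ and $I^-$ be $I$ enlarged and shrunk by $b/L$ at each end. Outside the event in (A3),
$$
1\{X(u)\in I^-\}\le1(\bar Y_j\in I)\le1\{X(u)\in I^+\}\qquad(t_j\le u\le t_{j+1}).
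$$
Moreover, $\rho(I^\pm)/\rho(I)\to1$ and $m\rho(I)\to\infty$. The occupation formula and the joint continuity of local time give $\|A_I-A_x\|_\infty\to0$ in probability. By (A5), also $\|\chi_I-\chi_x\|_\infty\to0$ in probability. The fourth moment bound of Lemma 5 upgrades both statements to convergence in mean square. It follows that $EA_x(0)\ge c$. By (A12), $|E\chi_I(t)|\le C\varepsilon/b$, so $E\chi_x=0$.

The norms $\|\chi_I-\chi_x\|_v$ have bounded second moments. By (A13),
$$
n^{-1/2}\sum_i\chi_{I,i}=n^{-1/2}\sum_i\chi_{x,i}+o_P(1)
$$
uniformly in $t$. The process $\chi_x$ is a difference of two monotone processes with a square-integrable envelope. Each of these indexes a linearly ordered class of functions, which is VC-subgraph and hence Donsker (van der Vaart & Wellner, 1996, Theorems 2.5.2 and 2.6.7). On $I$, therefore,
$$
n^{1/2}\Pi_n(R-f_0)=\frac{n^{-1/2}\sum_i\chi_{I,i}}{n^{-1}\sum_iA_{I,i}(0)}\ \Longrightarrow\ \mathbb G_x. \tag{A21}
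$$
The same Donsker property gives the limit of the exact-observation estimator in §3.

Since (A21) holds along every subsequence and for every convergent sequence of bins, the law of $\mathbb G_x$ is continuous in $x$ and the convergence is uniform over bins. By (A3), the bin of the new individual lies within $b$ of $X(t_j)$ with probability tending to one. Also $|\Pi(R-f_0)|\le C\varepsilon/b$. Theorem 2 now follows from (A20).

For Theorem 4, note that $\Pi_nR\to S_x$ on $I$, uniformly in $t$ and in probability. By (A13),
$$
\mathbb G^*=\{EA_x(0)\}^{-1}n^{-1/2}\sum_iV_i\chi_{x,i}+o_P(1).
$$
For a Donsker class, the Gaussian multiplier process converges conditionally, in probability, to the same limit as the empirical process (van der Vaart & Wellner, 1996, Theorem 2.9.6). So the conditional law of $\mathbb G^*$ converges to that of $\mathbb G_x$.

The limit is not identically zero, because on $\{T>s_1+\tau\}$ we have $\chi_x(t)=\{1-S_x(t)\}A_x(0)$, which is positive with positive probability. The supremum norm of a nonzero, tight, centred Gaussian process has a continuous distribution function that is strictly increasing on $[0,\infty)$ (Tsirel'son, 1975; Davydov et al., 1998, §11). Hence $\hat c$ converges in probability to the $1-\gamma$ quantile of $\sup_{[\delta,\tau]}|\mathbb G_x|$. The coverage probability for the leading term tends to $1-\gamma$ along every convergent sequence of bins, and so uniformly over bins. The remainder in (A20) does not affect this limit. ∎

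### A.7. Proof of Theorem 3

Let $X^0$ have $\rho=\kappa=\mu=1$, take $p=\sigma=1$, and let $\alpha^0(x)=1+a\cos\pi x$. Its future hazard is
$$
h^0_x(t)=1+ae^{-\pi^2t}\cos\pi x+O(a^2).
$$
For a small fixed $a>0$, this function of $x$ is continuously differentiable and not constant. Its derivative is thus bounded away from zero on some interval.

Divide that interval into $N$ equal parts, and let $\varphi_i$ be a fixed smooth bump rescaled to part $i$. For $z\in\{0,1\}^N$, put
$$
\Psi_z(x)=x+a_1N^{-\beta-1}\sum_iz_i\varphi_i(x).
$$
The marker $\Psi_z^{-1}(X^0)$ has $\rho=\mu=\Psi_z'$, $\kappa=1/\Psi_z'$ and $\alpha=\alpha^0\circ\Psi_z$. For small fixed $a$ and $a_1$, this parameter belongs to $\Theta_\beta$, and its future hazard is $h^0_{\Psi_z(x)}(t)$.

By the Varshamov–Gilbert bound, there are at least $2^{N/8}$ vectors $z$ at mutual Hamming distance at least $N/8$. Their future hazards are at squared $L^2$ distance at least $cN^{-2\beta-2}$. Take $N=\lceil Cm^{1/2}L^6\rceil$ so large that $2^{N/8}$ exceeds the number of classes in Lemma 1. Two of these parameters then share a class, and the laws of the corresponding samples are at $L^1$ distance at most $n\varepsilon\le1/2$. Le Cam's two-point inequality completes the proof. ∎

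## References

Antos, A., Szepesvári, C. & Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Mach. Learn.* **71**, 89–129.

Aronson, D. G. (1967). Bounds for the fundamental solution of a parabolic equation. *Bull. Am. Math. Soc.* **73**, 890–896.

Atar, R. (1998). Exponential stability for nonlinear filtering of diffusion processes in a noncompact domain. *Ann. Prob.* **26**, 1552–1574.

Atar, R. & Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Prob. Statist.* **33**, 697–725.

Bagkavos, D., Isakson, A., Mammen, E., Nielsen, J. P. & Proust-Lima, C. (2025). Super-efficient estimation of future conditional hazards based on time-homogeneous high-quality marker information. *Biometrika* **112**, asaf008.

Carroll, R. J. & Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Am. Statist. Assoc.* **83**, 1184–1186.

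Castellana, J. V. & Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stoch. Proces. Appl.* **21**, 179–193.

Davydov, Y. A., Lifshits, M. A. & Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Douc, R., Moulines, E. & Ritov, Y. (2009). Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach. *Electron. J. Prob.* **14**, 27–49.

Ghosal, S. & van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233–1263.

Han, Y., Jiang, T. & Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

Henderson, R., Diggle, P. & Dobson, A. (2000). Joint modelling of longitudinal measurements and event time data. *Biostatistics* **1**, 465–480.

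Itô, K. & McKean, H. P. (1965). *Diffusion Processes and their Sample Paths*. Springer.

Karlin, S. & McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* **9**, 1141–1164.

Kontoyiannis, I. & Meyn, S. P. (2009). Approximating a diffusion by a hidden Markov model. arXiv:0906.0259.

Mandache, N. (2001). Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* **17**, 1435–1444.

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

Nielsen, J. P. (1999). Super-efficient hazard estimation based on high-quality marker information. *Biometrika* **86**, 227–232.

Nielsen, J. P. (2000). Super-efficient prediction based on high-quality marker information. *ASTIN Bull.* **30**, 295–303.

Rizopoulos, D. (2012). *Joint Models for Longitudinal and Time-to-Event Data*. Chapman and Hall/CRC.

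Sandqvist, O. L. (2026). Event history analysis with time-dependent covariates via landmarking supermodels and boosted trees. arXiv:2601.17605.

Tsirel'son, V. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Prob. Appl.* **20**, 847–856.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
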